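# Entropy regularization turns planning into counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how hard it is to *compute* the best action in an entropy-regularized Markov decision process or two-player game whose generative model is given as a program. Without regularization, comparing two actions to $n$ bits of precision is PSPACE-complete, even for a fixed discount factor $\gamma$. We show that any fixed regularization $\lambda>0$ makes the problem PP-complete, that is, exactly as hard as comparing two arms of a bandit. The proof rests on `StripSampler`, an estimator of the value with bias $\varepsilon$ that makes $\mathrm{polylog}(1/\varepsilon)$ oracle calls. The result holds whenever $\log(1+1/\lambda)/(1-\gamma)=O(\log n)$, and this range is optimal for black-box methods. Smoothness of the Bellman operator does not explain it: with a quadratic regularizer, the problem is complete for the counting hierarchy with $O(\log n)$ levels.

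## 1 Introduction

A generative model lets an agent do two things. It can *evaluate* a policy, by averaging the returns of simulated trajectories. It can also *plan*, by alternating averages over outcomes with choices among actions. When the model is a program, complexity theory places these tasks far apart. Evaluation is a single sum with exponentially many terms, and comparing two such sums is complete for the counting class PP. Planning, in a Markov decision process (MDP) or in a turn-based zero-sum game, is complete for PSPACE.

Grill et al. (2019) observed that entropy regularization interpolates between the two tasks. Infinite regularization makes the Bellman operator linear, and zero regularization gives back the maximum. In between, the operator is smooth, which their algorithm `SmoothCruiser` uses to save oracle calls. Their picture suggests a question that, to our knowledge, has not been asked: *as a computational problem, is regularized planning a form of planning or a form of evaluation?*

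Our main contribution is to show that it is a form of evaluation, for every fixed $\lambda>0$, even with random transitions and an opponent. We also determine how quickly $\lambda$ may vanish, or the horizon grow, before this fails for black-box methods. Finally, we determine exactly what smoothness alone gives. For a fixed discount factor, the outcome is as follows, where $\mathrm{PP}\subseteq\mathrm{CH}\subseteq\mathrm{CH}_{\log}\subseteq\mathrm{PSPACE}$ and CH is the counting hierarchy.

| Bellman operator | Comparing two actions to $n$ bits |
|---|---|
| linear (fixed policy) | PP-complete (classical) |
| entropy-regularized | **PP-complete** (Theorem 3) |
| smooth, in the worst case | **$\mathrm{CH}_{\log}$-complete** (Theorem 5) |
| maximum and minimum | PSPACE-complete (classical) |

**Related work.** The complexity of unregularized planning and evaluation was established by Papadimitriou (1985), Littman et al. (1998) and Mundhenk et al. (2000). With entropy regularization, one special case is known to be a sum: for a single agent, deterministic transitions and no discounting, the exponentiated value solves a linear equation (Todorov, 2006). Discounting, random transitions and an opponent each destroy this linearity. For the general problem we know of no earlier upper bound below PSPACE.

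Work on sample complexity starts with the sparse sampling of Kearns et al. (1999). `SmoothCruiser` builds an estimate with bias $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ calls, and averages such estimates at a total cost of $\tilde O(\varepsilon^{-4})$. Dam (2026) lowers these costs to $\tilde O(\varepsilon^{-1})$ and $\tilde O(\varepsilon^{-3})$, and derives the exponents for Taylor expansions of any fixed order. Beck et al. (2023) and Meunier et al. (2025) obtain polynomial bounds by multilevel Monte Carlo. All these bounds are exponential in $n$ when $\varepsilon=2^{-n}$. Syed and Wang (2023) give unbiased estimators of nested expectations, for a fixed nesting depth.

We borrow several tools. Turning a region of analyticity into a polynomial approximation is the interpolation method of Barvinok (2016). Our region comes from the half-plane property of electrical networks (see Choe et al., 2004), and Eyre and Milton (1999) use a similar change of variable for composite materials. Estimating products by branching goes back to McKean (1975). Theorem 5 is close in spirit to the encoding of neural networks as games by Gaubert and Vlassopoulos (2025), and to the link between scoring rules and counting found by Azar and Micali (2012).

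## 2 Setting and motivation

An environment has an arbitrary measurable state space, $K\ge2$ actions, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. A call $(R,Z)\gets\mathtt{oracle}(s,a)$ returns a fresh sample of the reward and the next state. Each state has a known sign $\sigma_s$, equal to $1$ if the maximizer moves and $-1$ if the minimizer moves. In an MDP all signs are $1$, and in a game they alternate.

### 2.1 Value functions

**Entropy-regularized values.** For $\lambda>0$, let
$$
F_s(x)=\sigma_s\lambda\log\Big(\frac1K\sum_a e^{\sigma_sx_a/\lambda}\Big),\qquad V(s)=F_s(Q_s),\qquad Q_s(a)=\mathbb E[R+\gamma V(Z)].
$$
For $\lambda=0$, $F_s$ is the maximum or the minimum. Omitting the factor $1/K$, as Grill et al. do, adds $\lambda\log K/(1-\gamma)$ to $V(s)$ in an MDP and $\sigma_s\lambda\log K/(1+\gamma)$ in a game. Differences between actions are unaffected. Our bounds use the *horizon* and the *effective depth*,
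$$
H=\frac1{1-\gamma},\qquad D=H\log\Big(1+\frac1\lambda\Big).
$$

**Useful properties.** The map $F_s$ is monotone and 1-Lipschitz for $\|\cdot\|_\infty$, and $F_s(c,\dots,c)=c$. Hence all values lie in $[0,H]$. The gradient $\mu=\nabla F_s(q)$ is a probability vector, and
$$
F_s(q+\lambda x)=F_s(q)+\lambda G_{s,q}(x),\qquad\text{where}\quad G_{s,q}(x)=\sigma_s\log\sum_a\mu_ae^{\sigma_sx_a}.\tag{1}
$$

**The computational problem.** An input of BestAction has length $n$ and consists of a state $s$ and a Boolean circuit implementing the oracle. States are bit strings that include their sign. The circuit maps a state, an action and a uniform random seed to a dyadic reward and a next state. We are promised that $|Q_s(1)-Q_s(2)|\ge2^{-n}$ and must decide whether $Q_s(1)>Q_s(2)$. Padding the input allows any precision $2^{-\mathrm{poly}(n)}$.

The number $K$ is fixed. The rationals $\gamma$ and $\lambda$ may depend on $n$, provided that they are computable in time $\mathrm{poly}(n)$ and $H\le\mathrm{poly}(n)$.

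A language is in PP if some polynomial-time machine with fair coins accepts with probability above $1/2$ exactly on its members (Gill, 1977). The number of accepting coin sequences is a #P function. The counting hierarchy CH is the union of $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\dots$ (see Allender and Wagner, 1993). We say that BestAction is in a class if a language of that class agrees with it on all inputs satisfying the promise.

### 2.2 Using regularization to remove alternation

Consider first the two extremes.

1. **Strong regularization.** When $F_s$ is linear, one trajectory of length $O(H\log(H/\varepsilon))$ gives an estimate with bias $\varepsilon$. Summing over all seeds then gives $n$ bits of the value.
2. **No regularization.** A decision taken after $n$ steps still moves the value by about $\gamma^n$, so the bits of the value can encode the winner of a game with $n$ moves.

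For $0<\lambda<\infty$, the number $e^{V(s)/\lambda}$ is built from arithmetic means (the maximizer), harmonic means (the minimizer) and geometric means (chance and discounting), nested to depth at least of order $n$. This looks like the second case. However, all three means preserve the right half of the complex plane, so the nesting creates no singularity there at any depth. We use this to replace the whole expression by a polynomial, and then estimate the polynomial from one small random tree.

## 3 StripSampler

The algorithm uses two procedures. The procedure `pilot` returns a crude vector of action values, and `sampleCoef` estimates one coefficient of a power series that corrects it.

### 3.1 Sampling one coefficient

Fix $\varepsilon\in(0,1)$. Let $\eta=\min(\lambda,1)$, let $d\ge0$ be the least integer with $\gamma^d\le\eta$, and set
$$
b=1+\lceil3H\eta/\lambda\rceil,\qquad \psi(w)=\frac1b\log\frac{1+w}{1-w}=\sum_{i\ge1}\psi_iw^i,\qquad w_*=\tanh(b/2).
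$$
Then $\psi(w_*)=1$. Also $\psi_i=2/(bi)\le1$ for odd $i$, and $\psi_i=0$ for even $i$. Choose integers $T$, $N$ and an odd integer $m$, each at most twice its lower bound, and define $Y$ as follows:
$$
T\ge H\log\frac{3H}\varepsilon,\qquad N\ge e^b\Big(b+\log\frac{10(1+\lambda)}\varepsilon\Big),
$$
$$
Y=H+\lambda N(3+3H/\lambda)^{NT},\qquad m\ge8\log\frac{6Y(NT+1)}\varepsilon .
$$

The call $\mathtt{pilot}(s)$, defined in Appendix A, returns a vector in $[0,H]^K$. With probability at least $1-e^{-m/8}$, this vector is within $\eta$ of the $d$-step action values at $s$. For $\lambda\ge1$ it is simply $0$.

A *nested composition* of $k$ is a list of nonempty lists of positive integers, called blocks, whose entries sum to $k$. There are $3^{k-1}$ of them, because each of the $k-1$ gaps between $k$ units lies inside an entry, between two entries of a block, or between two blocks.

> **Algorithm 1:** $\mathtt{StripSampler}(s,\varepsilon)$
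> 1. $q\gets\mathtt{pilot}(s)$.
> 2. Draw $k$ uniformly from $\{1,\dots,N\}$.
> 3. Output $F_s(q)+\lambda Nw_*^k\cdot\mathtt{sampleCoef}(s,q,T,k)$.

> **Algorithm 2:** $\mathtt{sampleCoef}(s,q,t,k)$
> 1. If $t=0$, output $0$.
> 2. Draw a uniform nested composition $(B_1,\dots,B_r)$ of $k$. Let $j=|B_1|+\dots+|B_r|$ be its number of entries.
> 3. For each block, draw an action $A\sim\nabla F_s(q)$. For each entry $i$ of that block:
>    - $(R,Z)\gets\mathtt{oracle}(s,A)$ and $q'\gets\mathtt{pilot}(Z)$;
>    - form the factor $\psi_i\,\dfrac{R+\gamma F_Z(q')-q_A}\lambda+\gamma\,\mathtt{sampleCoef}(Z,q',t-1,i)$.
> 4. Output the product of the $j$ factors, multiplied by $\dfrac{3^{k-1}\sigma_s^{j+1}(-1)^{r-1}}{r\,|B_1|!\cdots|B_r|!}$.

All draws and calls use fresh randomness.

### 3.2 Analyticity gives an exponentially small bias

Subtracting the pilot is a form of reward shaping (Ng et al., 1999). By (1), it leaves a regularized problem whose mean rewards, in units of $\lambda$, are at most $b/H$ in absolute value.

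Multiply these rewards by a complex number $z$. The operator $G_{s,q}$ does not increase imaginary parts as long as they are below $\pi/2$. Hence the value is analytic in the whole strip $|\operatorname{Im}z|<\pi/(2b)$. Its Taylor series in $z$ may diverge at the point of interest $z=1$. But $\psi$ maps the unit disc onto the strip, so the series in $w$ converges geometrically at $w_*$.

The order $k$ is divided among the recursive calls of `sampleCoef`. The sampled tree therefore has width at most $k$ at every depth.

### 3.3 Comparison to SmoothCruiser

`SmoothCruiser` keeps the order of its expansion fixed and refines the point of expansion: precision $\varepsilon$ needs a preliminary estimate of precision about $\sqrt\varepsilon$. This nests about $\log\log(1/\varepsilon)$ averages, and Section 5 shows that each acts as a level of counting. `StripSampler` keeps the precision of the pilot fixed and lets the order grow, so that only one average must be taken to high precision. Its variance can be enormous. This is harmless for counting, but we do not propose it as a practical planner.

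## 4 Theoretical guarantees

The first two theorems hold for every environment and every $\lambda>0$. All proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $c$ such that every run of `StripSampler` makes at most*
$$
K^{c(1+D)}\Big(H\log\frac{3+\lambda}\varepsilon\Big)^c
$$
*oracle calls. For fixed $K,\gamma,\lambda$, it makes $O(\log^4(1/\varepsilon))$ calls as $\varepsilon\to0$. Its output lies in $[-Y,Y]$.*

**Theorem 2.** *The output $\hat V(s)$ of $\mathtt{StripSampler}(s,\varepsilon)$ satisfies $|\mathbb E\hat V(s)-V(s)|\le\varepsilon$.*

Taking $\varepsilon$ exponentially small answers our question.

**Theorem 3.** *The following hold both for MDPs and for games.*

1. *If $D=O(\log n)$, then BestAction is PP-complete. Moreover, $V(s)$ can be computed within $2^{-n}$ in polynomial time with one query to a #P function.*
2. *Let $K=2$ and $\gamma\ge1/2$. If $\lambda=0$, or if $D\ge n^c$ for some $c>0$ and all large $n$, then BestAction is PSPACE-complete.*

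**Impact of the regularization constant.** For fixed $\gamma$, part 1 covers every $\lambda\ge1/\mathrm{poly}(n)$ and part 2 covers $\lambda\le2^{-n^c}$. For the long horizon $H=n$, part 1 covers $\lambda\ge H/\log n$ and part 2 covers $\lambda\le H^{1-c}$. In this last case the hard instances have action gaps of order $H$, so the contrast does not rely on exponential precision.

**Comparison to a lower bound.** For $D$ between the two ranges we have no completeness result. The next theorem shows unconditionally that methods using the generative model as a black box cannot go beyond $D=O(\log n)$.

**Theorem 4.** *Let $K=2$, $\gamma\ge1/2$ and $20\le D<\infty$. There is a threshold $\theta$ and, for each $M\ge1$, a family of MDPs with $O(M2^{D/4})$ states such that:*

- *every member satisfies $|V(s)-\theta|\ge H\lambda/(20(1+\lambda))$ at its initial state $s$;*
- *no algorithm making at most $2^{D/8-3}$ oracle calls finds the sign of $V(s)-\theta$ with probability at least $\frac12+e^{-M/50}$ on every member.*

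*The same holds for games.*

A bounded estimator with bias below this gap finds the sign with an advantage independent of $M$. So the exponential dependence on $D$ in Theorem 1 is necessary. A PP machine can be taken to have advantage $2^{-\mathrm{poly}(n)}$. Choosing $M=2^n$ therefore excludes black-box PP algorithms when $\log n\ll D\le n$.

## 5 Generalization to smooth operators

The guarantees of `SmoothCruiser` hold for all differentiable operators with $\nabla F_s\succeq0$, $0<\|\nabla F_s\|_1\le1$ and
$$
|F_s(x)-F_s(x')-(x-x')^{\mathsf T}\nabla F_s(x')|\le L\|x-x'\|_2^2 .
$$
Call such a family *admissible* if, in addition, $|F_s(0)|$ is bounded by a constant, and $F_s$ and $\nabla F_s$ can be evaluated to $p$ bits in time polynomial in $p$ and the length of their arguments. We now ask whether Theorem 3 extends to these families.

A *tower* of width $\ell$ and height $k$ consists of bits $g_i(u)$, for $0\le i\le k$ and $u\in\{0,1\}^\ell$, given by
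$$
g_0(u)=1,\qquad g_i(u)=\mathbb 1\Big[\sum_{u'}W_i(u,u')\,g_{i-1}(u')\ge0\Big].
$$
The weights are integers of absolute value at most $2^\ell$, computable in polynomial time from the input and $(i,u,u')$. Let $\mathrm{CH}_{\log}$ be the class of languages decided by the bit $g_k(0^\ell)$ of a tower with $\ell=\mathrm{poly}(n)$ and $k=O(\log n)$, both computable in polynomial time. Towers are uniform threshold circuits of exponential size, and those of constant height already decide every language in CH (Appendix F).

**Theorem 5.** *For fixed $K,\gamma,L$ and any admissible family, BestAction is in $\mathrm{CH}_{\log}$. It is $\mathrm{CH}_{\log}$-complete for MDPs with $K=2$, $\gamma=1/2$ and the admissible operator*
$$
F(x_1,x_2)=\max_{\pi\in[0,1]}\big\{\pi x_1+(1-\pi)x_2-(\pi-\tfrac12)^2\big\}.\tag{2}
$$

Up to an additive constant, (2) is the sparse Tsallis operator of Lee et al. (2018). If BestAction for this operator were in PP, the counting hierarchy would collapse to PP. Thus two common regularizers, which the analysis of `SmoothCruiser` treats alike, have different complexity unless that collapse occurs.

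## 6 Conclusion

At any fixed discount factor and regularization, the value of an entropy-regularized game can be read, to exponential precision, from a single sum. The effective depth $D$ determines how far this extends. Smoothness alone reduces $n$ alternations to $O(\log n)$ levels of counting, and the analyticity of the entropic operator reduces them to one. It remains open to identify the exact complexity when $D$ is superlogarithmic but subpolynomial.

## A Preliminaries

### A.1 Finite-horizon values

Let $Q^{(0)}=0$, $V^{(t)}(s)=F_s(Q_s^{(t)})$ and $Q_s^{(t+1)}(a)=\mathbb E[R+\gamma V^{(t)}(Z)]$. These values lie in $[0,H]$, and by contraction $\|Q^{(t+1)}-Q^{(t)}\|_\infty\le\gamma^t$. A vector $q\in[0,H]^K$ is *accurate at $s$* if $\|q-Q_s^{(d)}\|_\infty\le\eta$.

### A.2 The pilot

We use multilevel Monte Carlo (Giles, 2008) to define an estimate $\hat q(s,t,\ell)$ of $Q_s^{(t)}$ and an estimate $\hat v(s,t,\ell)$ of $V^{(t)}(s)$, for integers $t,\ell\ge0$.

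Set $\hat v(s,t,0)=0$. For $\ell\ge1$, let $\hat v(s,t,\ell)$ be a multiple of $H2^{-\ell-1}$ in $[0,H]$ that is within $H2^{-\ell-1}$ of $F_s(\hat q(s,t,\ell))$.

Set $\hat q(s,0,\ell)=0$. For $t\ge1$, let $J=\ell+\lceil\log_4(8K)\rceil$. For each action $a$, with $(R,Z)\gets\mathtt{oracle}(s,a)$, define
$$
\Delta_0=R,\qquad\Delta_j=\gamma\big(\hat v(Z,t-1,j)-\hat v(Z,t-1,j-1)\big)\quad(1\le j\le J).
$$
Average $45\cdot5^{J-j}$ independent copies of $\Delta_j$, sum these averages over $j$, and clip the sum to $[0,H]$. This is coordinate $a$ of $\hat q(s,t,\ell)$.

**Lemma 1.** *We have $\mathbb E\|\hat q(s,t,\ell)-Q_s^{(t)}\|_\infty^2\le H^24^{-\ell-1}$, and $\hat q(s,t,\ell)$ makes at most $K^{19t}8^\ell$ oracle calls.*

*Proof.* We use induction on $t$. The case $t=0$ is trivial. By the induction hypothesis and the Lipschitz property, $\hat v(z,t-1,j)$ has root mean square error at most $H2^{-j}$ for all $z$ and $j\ge0$. Hence $\mathbb E\Delta_j^2\le9H^24^{-j}$.

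The means telescope, so before clipping each coordinate has bias at most $H2^{-J}$. Its variance is at most
$$
\sum_{j=0}^J\frac{9H^24^{-j}}{45\cdot5^{J-j}}=\frac{H^24^{-J}}5\sum_{j=0}^J(4/5)^{J-j}\le H^24^{-J}.
$$
Clipping does not increase the error. Summing over actions bounds the mean square error by $2KH^24^{-J}\le H^24^{-\ell-1}$.

Write $C=K^{19(t-1)}$. A copy of $\Delta_j$ costs at most $3C8^j$ calls. The total is at most
$$
135KC\sum_{j=0}^J5^{J-j}8^j\le360KC8^J\le360K(32K)^{3/2}C8^\ell\le K^{19}C8^\ell.\qquad\square
$$

Let $\ell$ be the least integer with $H2^{-\ell}\le\eta$. Define $\mathtt{pilot}(s)$ as the coordinatewise median of $m$ independent copies of $\hat q(s,d,\ell)$. By Markov's inequality, each copy is accurate with probability at least $3/4$. By Hoeffding's inequality, the median is accurate with probability at least $1-e^{-m/8}$. The pilot makes at most $mK^{19d}(2H/\eta)^3$ calls.

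## B Sample complexity

*Proof of Theorem 1.* The orders passed to the recursive calls of $\mathtt{sampleCoef}(s,q,t,k)$ are positive and sum to $k$. By induction on $t$, it makes at most $kt$ direct oracle calls and at most $kt$ pilot calls. The total number of oracle calls is therefore at most
$$
(NT+1)\big(1+mK^{19d}(2H/\eta)^3\big).\tag{3}
$$
We have $d\le D+1$ and $1/\lambda\le1/\eta\le e^D$. Also $b\le2+5D$, because $\min(1,1/\lambda)\le\log_2(1+1/\lambda)$. Thus $N$, $T$, $\log Y$ and $m$ are bounded by a polynomial in $e^D$, $H$ and $\log((3+\lambda)/\varepsilon)$, and (3) gives the general bound. For fixed parameters, $N$ and $T$ are $O(\log(1/\varepsilon))$ and $m=O(\log^2(1/\varepsilon))$.

For the size of the output, let $\beta=H/\lambda$ and $M_t=(3+3\beta)^t$. We claim that $|\mathtt{sampleCoef}(s,q,t,k)|\le M_t^k$, which is clear for $t=0$. Both $R+\gamma F_Z(q')$ and $q_A$ lie in $[0,H]$. By induction, the factor for an entry $i$ has absolute value at most
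$$
\beta+M_{t-1}^i\le\big((1+\beta)M_{t-1}\big)^i .
$$
The multiplier in step 4 has absolute value at most $3^k$, which proves the claim. Hence $|\hat V(s)|\le H+\lambda NM_T^N=Y$. $\square$

## C Consistency

We first analyze an *ideal* run, in which each call $\mathtt{pilot}(z)$ is replaced by a draw from its law conditioned on being accurate at $z$. The law of the oracle is unchanged. There are three steps:

- Lemma 2 constructs an analytic function and bounds its coefficients.
- Lemma 3 relates that function to $V(s)$.
- Lemma 4 shows that `sampleCoef` estimates its coefficients without bias.

### C.1 Definitions

Let $y=(s,q)$ with $q$ accurate at $s$. Write $\mathbb E_a$ for the expectation over $(R,Z)\gets\mathtt{oracle}(s,a)$ and an ideal pilot $q'$ at $Z$, and put $y'=(Z,q')$. Define
$$
\rho(y,a)=\lambda^{-1}\big(\mathbb E_a[R+\gamma F_Z(q')]-q_a\big).
$$
The expectation is within $\eta$ of $Q_s^{(d+1)}(a)$, and $q_a$ is within $\eta$ of $Q_s^{(d)}(a)$. These two values differ by at most $\gamma^d\le\eta$. Therefore
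$$
|\rho(y,a)|\le3\eta/\lambda\le b/H.\tag{4}
$$
For complex $w$ with $|w|<1$, set $U_0(y,w)=0$ and
$$
U_t(y,w)=G_y\big(x(w)\big),\qquad x_a(w)=\psi(w)\rho(y,a)+\gamma\,\mathbb E_aU_{t-1}(y',w).\tag{5}
$$
Here $G_y$ is the map in (1), with the principal branch of the logarithm.

### C.2 Proofs

**Lemma 2.** *The function $U_t(y,\cdot)$ is well defined and holomorphic on the unit disc, and it vanishes at $0$. On each smaller closed disc it is bounded uniformly in $y$. It satisfies*
$$
|\operatorname{Im}U_t(y,w)|\le\alpha(w):=\Big|\arg\frac{1+w}{1-w}\Big|<\frac\pi2,
$$
*and its Taylor coefficients satisfy $|U_{t,k}(y)|\le\pi$.*

*Proof.* The case $t=0$ is trivial, so assume the statement for $t-1$. By uniform boundedness on smaller discs, $x_a$ is holomorphic. Since $b|\operatorname{Im}\psi(w)|=\alpha(w)$, inequality (4) gives
$$
|\operatorname{Im}x_a(w)|\le(1/H+\gamma)\,\alpha(w)=\alpha(w).
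$$
For either sign $\sigma_s$, each $e^{\sigma_sx_a(w)}$ thus lies in the sector $\{\zeta\ne0:|\arg\zeta|\le\alpha(w)\}$. This sector is convex, so it contains $\sum_a\mu_ae^{\sigma_sx_a(w)}$. The logarithm of this sum is then holomorphic, with imaginary part at most $\alpha(w)$ in absolute value.

The modulus of the sum lies between $e^{-\|x(w)\|_\infty}\cos\alpha(w)$ and $e^{\|x(w)\|_\infty}$. This gives the uniform bound on smaller discs. Since $x(0)=0$, we also have $U_t(y,0)=0$.

Finally, for $k\ge1$ and $0<r<1$,
$$
U_{t,k}(y)\,r^k=\frac{\mathrm i}\pi\int_0^{2\pi}\operatorname{Im}U_t(y,re^{\mathrm i\varphi})\,e^{-\mathrm ik\varphi}\,d\varphi .
$$
The right side has modulus at most $\pi$. Let $r\to1$. $\square$

**Lemma 3.** *The number $\tilde V_t(y)=F_s(q)+\lambda U_t(y,w_*)$ satisfies $|\tilde V_t(y)-V(s)|\le\gamma^tH$.*

*Proof.* For $t=0$, both numbers lie in $[0,H]$. For $t\ge1$, the identity $\psi(w_*)=1$ gives
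$$
q_a+\lambda x_a(w_*)=\mathbb E_a[R+\gamma\tilde V_{t-1}(y')].
$$
By induction, this is within $\gamma^tH$ of $Q_s(a)$. By (1), $\tilde V_t(y)=F_s(q+\lambda x(w_*))$, and $F_s$ is 1-Lipschitz. $\square$

**Lemma 4.** *In an ideal run, $\mathbb E[\mathtt{sampleCoef}(s,q,t,k)]=U_{t,k}(y)$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. For $x$ near $0$, the series of the logarithm and the exponential give
$$
G_y(x)=\sigma_s\sum_{r\ge1}\frac{(-1)^{r-1}}r\Big(\sum_a\mu_a\sum_{l\ge1}\frac{(\sigma_sx_a)^l}{l!}\Big)^r .
$$
By Cauchy's formula and Lemma 2, taking coefficients commutes with $\mathbb E_a$. Hence $x_a(w)=\sum_{i\ge1}x_{a,i}w^i$ with $x_{a,i}=\psi_i\rho(y,a)+\gamma\mathbb E_aU_{t-1,i}(y')$. Substituting and collecting the terms in $w^k$ yields
$$
U_{t,k}(y)=\sum_{(B_1,\dots,B_r)}\frac{\sigma_s^{j+1}(-1)^{r-1}}r\prod_{p=1}^r\Big(\frac1{|B_p|!}\sum_a\mu_a\prod_{i\in B_p}x_{a,i}\Big).\tag{6}
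$$
The sum runs over the nested compositions of $k$, and $j$ is the number of entries.

Given the composition and the actions, the factors in Algorithm 2 are independent. By induction, the factor with action $a$ and entry $i$ has mean $x_{a,i}$. Averaging over the independent actions, and then over the $3^{k-1}$ compositions, gives (6). $\square$

*Proof of Theorem 2.* By Lemma 4, the mean of the ideal output given its first pilot $q$ is
$$
F_s(q)+\lambda\sum_{k=1}^NU_{T,k}(y)w_*^k .
$$
We have $1-w_*=2/(e^b+1)\ge e^{-b}$. By Lemma 2, this mean differs from $\tilde V_T(y)$ by at most
$$
\lambda\pi\frac{w_*^N}{1-w_*}\le\lambda\pi e^b\exp(-Ne^{-b})\le\frac\varepsilon3 .
$$
By Lemma 3, $|\tilde V_T(y)-V(s)|\le\varepsilon/3$.

It remains to compare the real and ideal runs. Couple them call by call. They make at most $NT+1$ pilot calls, so they differ with probability at most $(NT+1)e^{-m/8}$. Both outputs lie in $[-Y,Y]$, so their means differ by at most $2Y(NT+1)e^{-m/8}\le\varepsilon/3$. $\square$

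## D Computational complexity

### D.1 Logarithmic effective depth

*Proof of Theorem 3, part 1.* Let $\varepsilon=2^{-n-2}$. For $a=1,2$, draw $(R_a,Z_a)\gets\mathtt{oracle}(s,a)$ and run `StripSampler` at $Z_a$. Set
$$
X=R_1+\gamma\hat V(Z_1)-R_2-\gamma\hat V(Z_2),
$$
and accept with probability $\frac12+X/(2+4Y)$. By Theorem 2 and the promise, $\mathbb EX$ has the sign of $Q_s(1)-Q_s(2)$, and $|\mathbb EX|\ge2^{-n-1}$. By Appendix B, both $\log Y$ and the number of calls are polynomial in $n$. The acceptance probability is thus on the correct side of $1/2$, with a margin $2^{-\mathrm{poly}(n)}$.

We now implement this with fair coins and finite precision. The pilot already returns rationals of polynomial length, in polynomial time. Two further approximations are needed.

- *Random draws.* There are polynomially many draws outside the oracle, each on polynomially many points, since a nested composition is $k-1$ ternary draws. We perform each with total variation error at most $2^{-p}$, using $\mathrm{poly}(n,p)$ coins.
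- *Real numbers.* We replace each value of $F$ in Algorithms 1 and 2 by a rational in $[0,H]$, and $w_*^k$ by a rational in $[0,1]$, with error at most $2^{-p}$. For fixed draws, the output of `StripSampler` is affine in each of these numbers. By the argument of Appendix B, it stays in $[-Y,Y]$ while they range over these intervals. So each replacement changes it by at most $2Y2^{-p}$.

What remains is a formula of polynomial size over the rationals, which we evaluate exactly. The acceptance probability changes by at most $\mathrm{poly}(n)2^{-p}$, which is below the margin for a polynomial $p$. Hence BestAction is in PP.

To compute $V(s)$, implement in the same way the machine that accepts with probability $\frac12+\hat V(s)/(2Y)$. Its number of accepting coin sequences determines $V(s)$ within $2^{-n}$.

For hardness, take a PP machine that uses $\ell$ coins. Let action 1 pay its acceptance bit, and let action 2 pay $\frac12+2^{-\ell-1}$. All later rewards are $0$. Then action 1 is better exactly when the machine accepts with probability above $1/2$, and the gap is at least $2^{-\ell-1}$. $\square$

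### D.2 Polynomial effective depth

A *contest of length $h$* is an environment with $K=2$ of the following form. The first $h$ steps pay nothing. The state then reached is either *won*, and all later steps pay $1$, or *lost*, and they pay $0$. At every second step the two actions have the same effect. Giving those steps to the minimizer, we may read a contest either as an MDP or as a game, with the same values.

**Lemma 5.** *Let $\gamma\ge1/2$, and let $h\le D/2$ or $\lambda=0$. If the maximizer can win surely, the initial value is at least $0.3H\gamma^h$. If no strategy wins with probability above $1/5$, it is at most $0.2H\gamma^h$.*

*Proof.* Let $p$ be the best winning probability. Won and lost states have values $H$ and $0$. At the maximizer's states, $\max-\lambda\log2\le F_s\le\max$. Backward induction gives
$$
pH\gamma^h-\lambda H(1-\gamma^h)\log2\;\le\;V\;\le\;pH\gamma^h .
$$
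Since $\gamma\ge1/2$, we have $\log(1/\gamma)\le2/H$. For $\lambda>0$ it follows that $\gamma^{-h}\le e^{D/H}=1+1/\lambda$. Hence $\lambda(1-\gamma^h)\le\gamma^h$ in all cases. The lemma follows from $1-\log2>0.3$. $\square$

*Proof of Theorem 3, part 2.* For membership, evaluate polynomially many steps of value iteration depth first, enumerating the seeds and rounding to polynomially many bits. The rounding errors at most add up, because $F_s$ is 1-Lipschitz.

For hardness we use the theorem of Shamir (1992): every PSPACE language has a polynomial-time public-coin interactive proof in which members are accepted surely and nonmembers with probability at most $1/5$. This is a contest of polynomial length $h$. The state is the transcript, the actions are the prover's bits, and the transitions supply the coins.

Let action 1 lead to this contest. Let action 2 lead to a contest of the same length in which actions have no effect and the winning probability is $1/4$, so that its value is $0.25H\gamma^h$. Neither action pays a reward. Pad the input to a polynomial length $n$ such that Lemma 5 applies and $n\ge h+5$. Then action 1 is better exactly for members, and the gap is at least $0.05H\gamma^{h+1}\ge2^{-n}$. $\square$

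## E Lower bound

The construction resembles the oracle separation of Arthur–Merlin games from PP by Vereshchagin (1992). We use a variant of the dual polynomial of Špalek (2008).

**Lemma 6.** *For every $r\ge1$ there are distributions $\nu_0,\nu_1$ on $\{0,\dots,32r^2\}$ with equal moments up to order $r$, such that $\nu_0(0)\ge0.9$ and $\nu_1(0)=0$.*

*Proof.* Let $S=\{0,1\}\cup\{32i^2:1\le i\le r\}$, and put $\omega(t)=\prod_{t'\in S\setminus\{t\}}(t-t')^{-1}$ for $t\in S$. The sum $\sum_t\omega(t)f(t)$ is a divided difference on $r+2$ points, so it vanishes for every polynomial $f$ of degree at most $r$.

Let $\nu_0$ be proportional to $|\omega|$ on the points where $\omega$ has the sign of $\omega(0)$, and let $\nu_1$ be proportional to $|\omega|$ on the other points. The two normalizing constants agree, by taking $f=1$. So the moments agree.

The numbers $\omega(0)$ and $\omega(1)$ have opposite signs. Using $\prod_{1\le j\le r,\,j\ne i}|i^2-j^2|=(r-i)!(r+i)!/(2i^2)$, we get
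$$
\frac{|\omega(32i^2)|}{|\omega(0)|}=\frac2{32i^2-1}\cdot\frac{r!^2}{(r-i)!\,(r+i)!}\le\frac2{31i^2}.
$$
Therefore $\nu_0(0)\ge(1+\pi^2/93)^{-1}>0.9$. $\square$

*Proof of Theorem 4.* Let $\ell=\lfloor D/4\rfloor$, $h=2\ell$, $r=\lfloor2^{(\ell-5)/2}\rfloor$ and $\theta=H\gamma^h/4$. A binary matrix with $M$ rows and $2^\ell$ columns defines a contest of length $h$ with $O(M2^\ell)$ states. Chance picks a uniform row, the maximizer picks a column bit by bit, and the contest is won if the entry is $1$. An oracle call at any state reveals at most one entry.

The family consists of the matrices in which all rows are nonzero, and those in which at most $M/5$ rows are nonzero. By Lemma 5, their values are respectively above and below $\theta$ by at least $H\gamma^h/20\ge H\lambda/(20(1+\lambda))$.

For $i\in\{0,1\}$, let $P_i$ be the law of a matrix with independent rows, each uniform among the vectors with $t\sim\nu_i$ ones. This is possible since $32r^2\le2^\ell$. Given $t$, the probability of any pattern on at most $r$ entries of a row is a polynomial in $t$ of degree at most $r$. By Lemma 6, $P_0$ and $P_1$ therefore agree on every set of at most $r$ entries.

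An algorithm making at most $2^{D/8-3}$ calls makes at most $r$ calls. Fix its coins and the seeds of the transitions. Each possible transcript then prescribes at most $r$ entries, so it has the same probability under $P_0$ and $P_1$.

Under $P_1$, all rows are nonzero. Under $P_0$, Hoeffding's inequality shows that at most $M/5$ rows are nonzero, except with probability at most $e^{-M/50}$. An algorithm with the stated success probability would answer "above" with probability greater than $1/2$ under $P_1$ and at most $1/2$ under $P_0$. This is a contradiction. $\square$

## F On other smooth operators

### F.1 Computing with towers

A gate with zero weights equals $1$. So gates can test affine inequalities, and in particular can copy a bit to the next layer. Each of the following operations takes two layers, and exponentially many instances can be run in parallel.

- **Local computation.** Let $f$ be a polynomial-time Boolean function of polynomially many gates, whose names are computable in polynomial time. In the first layer, one gate for each assignment $\xi$ tests whether the Hamming distance to $\xi$ is zero. The second layer takes the disjunction over the $\xi$ with $f(\xi)=1$.
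- **Summation.** Let $\Sigma$ be a sum of exponentially many integers of polynomial length, whose bits are gates. The first layer computes $\mathbb 1[\Sigma\ge v]$ for each possible value $v$. Any polynomial-time bit $f(\Sigma)$ is an affine function of these gates, with coefficients $f(v)-f(v-1)$.

The number of accepting runs of an oracle machine is a sum, over coin sequences and lists of oracle answers, of a local function of the oracle bits. So each level of CH costs constant height, and $\mathrm{CH}\subseteq\mathrm{CH}_{\log}$. Evaluating a tower depth first shows that $\mathrm{CH}_{\log}\subseteq\mathrm{PSPACE}$.

### F.2 Proof of Theorem 5

**Membership.** We use the linearization of Grill et al. (2019), with exact sums in place of samples. Let $q=(q_s)_s$ be a table with $\|q-Q\|_\infty\le e\le1$. Put $\mu_s=\nabla F_s(q_s)$ and $c_s=F_s(q_s)-\mu_s^{\mathsf T}q_s$, and let $q'$ solve
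$$
q'_s(a)=\mathbb E\big[R+\gamma c_Z+\gamma\mu_Z^{\mathsf T}q'_Z\big].
$$
Smoothness gives $\|q'-Q\|_\infty\le\gamma\|q'-Q\|_\infty+KLe^2$, hence $\|q'-Q\|_\infty\le HKLe^2$. Unrolling the equation, with $s_0=s$ and $(R_i,s_{i+1})\gets\mathtt{oracle}(s_i,a_i)$, we obtain
$$
q'_s(a_0)=\sum_{t\ge0}\gamma^t\sum_{a_1,\dots,a_t}\mathbb E\Big[(R_t+\gamma c_{s_{t+1}})\prod_{i=1}^t\mu_{s_i}(a_i)\Big].
$$
The $c_s$ are bounded by a constant, so the terms with $t=O(p)$ suffice for precision $2^{-p}$.

Expand the expectation as a sum over seeds. The seeds and actions indexing a term determine its states, so the term depends on polynomially many entries of $q$ at known positions. One local computation approximates all terms to polynomially many bits, and one summation adds them. Thus constant height produces a table with $p+O(1)$ bits per entry and error at most $HKLe^2+2^{-p}$.

A step of value iteration takes constant height in the same way. Let $C=1+HKL$. A constant number of such steps reaches an error $e\le1/(4C)$. Each linearized step then gives an error at most $\max(2Ce^2,2^{1-p})$. Taking $p=n+O(1)$, we reach an error at most $2^{-n-2}$ after $O(\log n)$ steps, which decides BestAction. Every table is rounded to the same length, so a single polynomial bounds the width of the whole tower.

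**Hardness.** The maximizer in (2) is $\pi=(1+x_1-x_2)/2$, clipped to $[0,1]$, and $\nabla F=(\pi,1-\pi)$. So $F$ is admissible with $L=1/2$. It commutes with adding a constant to both arguments, and
$$
F(x,x)=x,\qquad F(1,v)=\tfrac34+\tfrac14v_+^2\quad(v\le2),
$$
where $v_+=\max(v,0)$.

Say that a pair of states $(s^+,s^-)$ *represents* the number $V(s^+)-V(s^-)$. With $\gamma=1/2$, we have two constructions.

- **Signed average.** Suppose that pairs $(z_j^+,z_j^-)$ represent $x_j$, and let $\sum_j|\alpha_j|\le1$ and $0\le c\le1$. Under both actions, $s^+$ pays $c$ and $s^-$ pays $0$. With probability $|\alpha_j|$, the state $s^\pm$ moves to $z_j^\pm$ if $\alpha_j>0$ and to $z_j^\mp$ otherwise. With the remaining probability it moves to a sink of value $0$. The new pair represents $c+\frac12\sum_j\alpha_jx_j$.
- **Squared ramp.** Suppose that $(z^+,z^-)$ represents $x\le4$. At $s^+$, action 1 pays $1$ and leads to $z^-$, while action 2 pays $0$ and leads to $z^+$. At $s^-$, both actions pay $3/4$ and lead to $z^-$. The new pair represents $F(1,x/2)-\frac34=x_+^2/16$.

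Take a tower of width $\ell$ and height $k$. We build pairs representing $\delta_ig_i(u)$, for scales $\delta_i\in(0,1]$. For $i=0$, take $\delta_0=1$ and an empty signed average with $c=1$.

For $i\ge1$, let $S=\sum_{u'}W_i(u,u')g_{i-1}(u')$ and $\tau=4^{-\ell-1}\delta_{i-1}$. Signed averages with weights $4^{-\ell}W_i(u,u')$ and constants $j\tau$ represent $\tau(2S+j)$ for $j=0,1,2$. These numbers are at most $1$. The transitions are easy to sample: draw $u'$ uniformly and keep it with probability $2^{-\ell}|W_i(u,u')|$.

Apply the squared ramp to these three pairs, and then a signed average with weights $(\frac14,-\frac12,\frac14)$ and $c=0$. For every integer $S$,
$$
(2S)_+^2-2(2S+1)_+^2+(2S+2)_+^2=2\cdot\mathbb 1[S\ge0].
$$
So the resulting pair represents $\tau^2g_i(u)/64$. Therefore $\delta_i=2^{-4\ell-10}\delta_{i-1}^2$, and
$$
\delta_k=2^{-(4\ell+10)(2^k-1)} .
$$
Since $k=O(\log n)$, all rewards are dyadic numbers of polynomial length, and the oracle runs in polynomial time.

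Finally, let $(s^+,s^-)$ represent $\delta_kg_k(0^\ell)$. At the initial state, action 1 pays $0$ and leads to $s^+$, while action 2 pays $\delta_k/4$ and leads to $s^-$. The difference between the action values is $\delta_k/4$ if the tower accepts and $-\delta_k/4$ otherwise. After padding, this is an instance of BestAction that satisfies the promise. $\square$
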